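# Tight Bounds on Observation Clustering for Sensor Selection

Claude

*Autonomous unpublished manuscript*

## Abstract

*Observation clustering* gives a cheap upper bound on conditional entropy: each sensor's reading is replaced by one of $d$ cluster labels. PAC greedy maximization uses this bound to prune sensors, and reuses the clustering across beliefs and sensor subsets. However, its guarantee assumes that the bound becomes tight enough for pruning to finish. We determine how many clusters this takes. For a fixed number $m$ of hidden states, subsets of $k$ sensors and a small error $\epsilon$, the worst-case answer is
$$\Theta\Big(\epsilon^{-(m-1)/2}\log 2k+\epsilon^{-\lceil m/2\rceil/2}(\log 2k)^{\lfloor m/2\rfloor}\Big).$$
The upper bound is attained by an explicit method that clusters each sensor once, without knowing the belief or the other sensors. The lower bound holds even when both are known. We also determine, to within five nats for large $k$, how much information is lost with fewer clusters.

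## 1 Introduction

*Information gain* measures how much a set of sensors is expected to reveal about a hidden state. When observations are conditionally independent given the state, it is monotone and submodular [Krause and Guestrin, 2005], so greedy selection is near-optimal [Nemhauser et al., 1978]. Evaluating it is expensive, because it involves one posterior belief for every joint observation.

Satsangi et al. [2016] address this cost with *PAC greedy maximization*, which eliminates candidates by comparing confidence bounds. Their lower bound on information gain pretends that sensor $i$ reports only the cluster $r_i$ containing its observation $z_i$. The clustered observation model is computed once and reused as the belief changes. Their analysis assumes that elimination terminates, and they leave the design of the clusters to future work.

However, no amount of sampling recovers the information that clustering discards. If the loss exceeds the pruning tolerance, the algorithm may never stop. It is therefore natural to ask: *how many clusters per sensor keep the loss below $\epsilon$ for every belief and every set of $k$ sensors?* Giving each sensor an error budget of $\epsilon/k$ leads to a number polynomial in $k$. On the other hand, the total information is at most $\log m$, which suggests that $k$ might not matter at all.

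In this paper, we show that the answer grows as $(\log k)^{\lfloor m/2\rfloor}$, and we find its joint dependence on $k$ and $\epsilon$ (Theorem 1). The exponent has a simple explanation. Evidence that separates two similar states can be spread over $\log k$ scales, from common and weak to rare and strong. A single reading can bear on $\lfloor m/2\rfloor$ disjoint pairs of states, at a different scale for each pair. The sensor does not know which pair will matter once all readings are combined, so its label must record every one of these scales.

We then consider smaller budgets. If the number of clusters lies between $(\log k)^j$ and $(\log k)^{j+1}$, the worst-case loss for large $k$ is $\log(m/j)-\log\log(m/j)$, up to an absolute additive constant (Theorem 2).

Finally, we show that our first bound is also the number of clusters that PAC greedy maximization needs in order to terminate (Theorem 3).

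## 2 Background

The hidden state $s$ lies in a set $\mathcal S$ of size $m\ge2$ and is drawn from a belief $b$. Sensor $i\in\{1,\dots,n\}$ produces $z_i$ from a finite set with probability $W_i(z_i|s)$, independently of the other sensors given $s$. We discard observations that are impossible in every state. A *clustering* $f$ assigns a label $r_i=f_i(z_i)$ to each observation. For a subset $\mathcal A$ with observations $\mathbf z$ and labels $\mathbf r$, let
$$F_b(\mathcal A)=I(s;\mathbf z),\qquad F^f_b(\mathcal A)=I(s;\mathbf r).$$
We omit $\mathcal A$ and $i$ when discussing one sensor. Logarithms are natural. The letter $C$ denotes absolute constants, and $C(\cdot)$ denotes constants that depend only on the arguments shown.

PAC greedy maximization adds one sensor in each of $k$ rounds. Within a round, each candidate extension has an upper bound $U$ and a lower bound $L$, and the *leader* is the candidate with the largest $L$. Any other candidate is removed once its $U$ is less than the leader's $L$ plus a tolerance $\epsilon_1$. The survivors' bounds are tightened until one candidate is left. For sensor selection, $U$ is an upper confidence bound on $F_b$ and $L$ is a lower confidence bound on $F_b^f$.

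We use the *Bhattacharyya affinity* and the *squared Hellinger distance*,
$$B(s,t)=\sum_z\sqrt{W(z|s)W(z|t)},\qquad h(s,t)=1-B(s,t).$$
The distance $\sqrt h$ obeys the triangle inequality, and $h$ is jointly convex in the two distributions. The affinity $B_{\mathcal A}$ of a subset is the product of its sensors' affinities. A superscript $f$ denotes the same quantities after clustering, so that $B\le B^f\le1$.

## 3 Problem Setting

Clustering overestimates the conditional entropy by
$$\operatorname{gap}_f(b,\mathcal A)=F_b(\mathcal A)-F_b^f(\mathcal A)=I(s;\mathbf z\mid\mathbf r).$$
We study the best guarantee available with at most $d$ clusters per sensor:
$$\Gamma(m,k,d)=\sup_{n,\,W_1,\dots,W_n}\ \min_f\ \max_{b,\ |\mathcal A|\le k}\operatorname{gap}_f(b,\mathcal A).$$
Let $d^*(m,k,\epsilon)$ be the least $d$ with $\Gamma(m,k,d)\le\epsilon$. Throughout,
$$\Lambda=1+\log k,\qquad J=\lfloor m/2\rfloor,\qquad N(\epsilon)=\max_{1\le j\le J}\Lambda^j\epsilon^{-(m-j)/2}.$$
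The maximum is attained at $j=1$ if $\Lambda\le\epsilon^{-1/2}$, and at $j=J$ otherwise.

The gap is nonnegative. It is also concave in $b$, since it equals $H(\mathbf z|\mathbf r)-H(\mathbf z|\mathbf r,s)$. Consequently,
$$b'\ge\lambda b\text{ coordinatewise}\quad\Longrightarrow\quad\operatorname{gap}_f(b',\mathcal A)\ge\lambda\operatorname{gap}_f(b,\mathcal A).\tag{1}$$

## 4 Method

In this section, we describe how to cluster one sensor. For distinct states, define
$$\rho_{st}=\sqrt{h(s,t)+1/k}.$$
These lengths obey the triangle inequality. Let $T$ be a minimum spanning tree of $\mathcal S$ under $\rho$. Let $P$ be the set of powers of two in $[1/(2\sqrt k),1]$, so that $|P|\le2\Lambda$.

Algorithm 1 cuts $T$ into groups of states with comparable likelihoods. It records the scale of each group and the likelihood ratios along its edges. Only a group with at least two states needs $\Lambda$ possible scales.

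**Algorithm 1** $\texttt{tree-cluster}(W,k,\delta)$, where $0<\delta\le1$. For each observation $z$:

1. *Rescale.* Put $w_s=\sqrt{W(z|s)}$ and
$$\kappa_0=\max\Big\{\max_s w_s,\ \max_{st\in T}|w_s-w_t|/\rho_{st}\Big\}.$$
Choose $\kappa\in[\kappa_0,2\kappa_0)$ so that the largest entry of $u=w/\kappa$ is a power of two.
2. *Group.* Keep the edges $st\in T$ with $\min(u_s,u_t)\ge m\rho_{st}$. Their components are the *groups*. Root each group $G$ at a state $o$ that maximizes $u$ on $G$. Let $\sigma_G$ be the length of the shortest edge of $T$ leaving $G$, or $1$ if $G=\mathcal S$.
3. *Round the roots.* Let $c_o$ be the least number that is at least $u_o$ in the set $\{\sigma_G\delta^2i^2:i=1,2,\dots\}$. If $|G|\ge2$, first add $P$ to this set.
4. *Round the edges.* For a kept edge from parent $s$ to child $t$, choose $c_t$ so that $\log(c_t/c_s)$ is $\log(u_t/u_s)$ rounded toward zero to a multiple of $\delta\rho_{st}/c_o$.
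5. Set $f(z)=(c_s)_{s\in\mathcal S}$.

We record some immediate properties. Step 1 gives $u_s\le1$, and $|u_s-u_t|\le\rho_{st}$ on $T$. It also gives $\max_su_s\in P$, because $\kappa_0\le\sqrt k\max_sw_s$. Bounding the maximum in $\kappa_0^2$ by a sum yields
$$\sum_z\kappa(z)^2\le4\big(m+2(m-1)\big)\le12m.\tag{2}$$

Along a kept edge, $u$ changes by a factor of at most $1+1/m$. At both ends of a discarded edge $st$, it is at most $(m+1)\rho_{st}$. Hence
$$u_o/3\le u_s\le u_o\le5m\sigma_G\qquad(s\in G).\tag{3}$$
If $|G|\ge2$, then $u_o\ge k^{-1/2}$, so Step 3 gives $c_o\le2u_o$.

Since $T$ is minimal, every edge on the tree path from $s$ to $t$ has length at most $\rho_{st}$. In particular,
$$\sigma_G\le\rho_{st}\qquad(s\in G,\ t\notin G).\tag{4}$$

## 5 Cluster Bounds

In this section, we analyze Algorithm 1 and then show that no clustering does substantially better.

### 5.1 Upper Bound

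The first lemma reduces the gap to pairwise affinities, which do not depend on the belief. We write $b_D$ for $b$ conditioned on a set $D$.

**Lemma 1.** *For every partition of $\mathcal S$ into blocks $D$,*
$$\operatorname{gap}_f(b,\mathcal A)\le\sum_Db(D)\operatorname{gap}_f(b_D,\mathcal A)+2\sum_{\{s,t\}\ \mathrm{split}}\sqrt{b_sb_t}\,\big(B^f_{\mathcal A}(s,t)-B_{\mathcal A}(s,t)\big),$$
*where a pair is split if its states lie in different blocks. Moreover,*
$$H(s|\mathbf z)\le2\sum_{s<t}\sqrt{b_sb_t}\,B_{\mathcal A}(s,t).$$

*Proof.* For $y\in\mathbb R_+^m$, write $|y|=\sum_sy_s$ and $\mathcal H(y)=\sum_sy_s\log(|y|/y_s)$. Define
$$\Psi(y)=\sum_D\mathcal H(y|_D)+2\sum_{\mathrm{split}}\sqrt{y_sy_t}-\mathcal H(y).$$
For positive $y$, the second derivative of $\mathcal H$ in the direction $(y_s\eta_s)_s$ is
$$-\sum_{s<t}\frac{y_sy_t}{|y|}(\eta_s-\eta_t)^2,$$
and that of $2\sqrt{y_sy_t}$ is $-\frac12\sqrt{y_sy_t}(\eta_s-\eta_t)^2$. The coefficient $y_sy_t/|y|$ is at most $\frac12\sqrt{y_sy_t}$. It can only increase when $y$ is restricted to a block containing $s$ and $t$. Thus $\Psi$ is concave, on the closed orthant by continuity. Being homogeneous, it is superadditive.

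Apply this to the vectors $y_s=b_s\Pr(\mathbf z|s)$. Merging observations with equal labels cannot decrease the sum of $\Psi$, which is the first claim. For singleton blocks, $\Psi$ vanishes on the axes, so superadditivity gives $\Psi\ge0$. This is the second claim. ∎

We often use Lemma 1 together with $2\sum_{s<t}\sqrt{b_sb_t}\le m-1$.

**Lemma 2.** *Algorithm 1 uses at most $(Cm)^{m/2}N(\delta^2)$ clusters.*

*Proof.* There are at most $4^m$ choices of kept edges and roots. Fix one, which also fixes every $\sigma_G$. By (3), $c_o$ has at most $3\sqrt m/\delta$ possible values in a singleton group, and at most $3\sqrt m/\delta+2\Lambda$ in a larger group. On a kept edge,
$$|\log(u_t/u_s)|\le\rho_{st}/\min(u_s,u_t)\le6\rho_{st}/c_o.$$
So, given $c_o$ and $c_s$, there are at most $13/\delta$ values of $c_t$.

At most $J$ groups have two or more states. If $\Lambda\ge1/\delta$, the total is therefore at most $4^m(13\sqrt m)^m\Lambda^J\delta^{-(m-J)}$.

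If $\Lambda<1/\delta$, also fix a root at which $u$ is largest. Its value $u_o$ lies in $P$ and determines $c_o$. The total is then at most $m4^m\cdot2\Lambda\,(13\sqrt m/\delta)^{m-1}$. ∎

**Lemma 3.** *There is an absolute constant $C_0\ge1$ such that, with $\alpha=C_0m^3\delta^2$, Algorithm 1 satisfies*
$$B^f(s,t)-B(s,t)\le\alpha\rho_{st}^2\qquad(s\ne t).$$

*Proof.* For each observation, put $\theta_s=u_s/c_s$ and $E_{st}=c_sc_t(\theta_s-\theta_t)^2$. By the AM–GM inequality, the cluster labeled $c$ contributes to $B^f(s,t)$ at most
$$\frac12\sum_{z:f(z)=c}\Big(\frac{c_t}{c_s}W(z|s)+\frac{c_s}{c_t}W(z|t)\Big)=\sum_{z:f(z)=c}\kappa^2\Big(u_su_t+\frac12E_{st}\Big).$$
Summing over clusters and using (2),
$$B^f(s,t)-B(s,t)\le6m\max_zE_{st}.\tag{5}$$
It remains to show that $E_{st}\le Cm^2\delta^2\rho_{st}^2$.

**Part A: $s$ and $t$ lie in the same group.** The path between them has fewer than $m$ edges. Each has length at most $\rho_{st}$ and, because it was kept, at most $c_o/m$. Adding the rounding errors of Step 4 gives
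$$|\log(\theta_s/\theta_t)|\le\delta\min\{1,m\rho_{st}/c_o\}.$$
Since $\theta_o\le1$ and $u_s\le u_o$, every state in the group has $\theta_s\le e$ and $c_s\le ec_o$. Hence
$$|\theta_s-\theta_t|\le e\delta\min\{1,m\rho_{st}/c_o\},$$
and $E_{st}\le e^4m^2\delta^2\rho_{st}^2$.

**Part B: $s\in G$ and $t\in G'$ lie in different groups.** Step 3 gives $0\le\sqrt{c_o}-\sqrt{u_o}\le\delta\sqrt{\sigma_G}$. Thus $\sqrt{c_o}(1-\theta_o)\le2\delta\sqrt{\sigma_G}$, and $c_o\le9m\sigma_G$ by (3). Part A extends these estimates from the root to all of $G$:
$$c_s\le Cm\sigma_G,\qquad\sqrt{c_s}\,|1-\theta_s|\le C\delta\sqrt{m\sigma_G}.\tag{6}$$
The same holds in $G'$. Therefore, by (4),
$$\sqrt{E_{st}}\le\sqrt{c_sc_t}\,\big(|1-\theta_s|+|1-\theta_t|\big)\le Cm\delta\sqrt{\sigma_G\sigma_{G'}}\le Cm\delta\rho_{st}.\qquad∎$$

### 5.2 Lower Bound

We now construct a sensor that is hard to cluster. Spreading information evenly over geometric scales is the device used for two states by Bhatt et al. [2021] and Pensia et al. [2023]. Our sensor reports several such readings at once. One is informative, and the others are decoys that are uniform over the scales.

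Take disjoint blocks $D_1,\dots,D_p\subseteq\mathcal S$, each of size at least two, and a *reference state* $o_a$ in each $D_a$. Let $V$ be a finite set with $V=-V$ and with all absolute values in $[1/2,1]$. Let $0<\beta\le1/16$ and $M=\lfloor\log_{16}(1/\beta)\rfloor$.

Let $Y$ consist of all pairs $(\ell,v)$, where $\ell\in\{1,\dots,M\}^p$ and $v$ assigns an element $v_t\in V$ to each non-reference state in a block. Put $v_{o_a}=0$. For $t\in D_a$, define
$$W(\ell,v\mid t)=\frac{\beta\,16^{\ell_a}}{|Y|}(1+\xi_t),\qquad\xi_t=4^{-\ell_a}v_t.\tag{7}$$
Since $V=-V$, these probabilities have the same sum for all $t\in D_a$, and the sum is at most one. The remaining probability goes to a blank observation, at which $\xi_t=0$. States outside the blocks always produce the blank.

Let $\mathbb E_a$ denote expectation under $W(\cdot|o_a)$, and $\mathbb E_Y$ the uniform average over $Y$. The likelihood ratio of $t\in D_a$ to $o_a$ is $1+\xi_t$. After clustering, it is $1+\mu_t$, where $\mu_t=\mathbb E_a[\xi_t\mid r]$.

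**Lemma 4.** *Let $1\le j\le J$ and $0<\delta\le1/8$. There is a sensor with the following property. If each of $k$ copies is given its own clustering with at most*
$$\tfrac12(\Lambda/4)^j(3\delta)^{-(m-j)}$$
*clusters, then the gap of the $k$ copies under the uniform belief is at least $\delta^2/(384m^2)$.*

*Proof.* Partition all of $\mathcal S$ into $p=j$ blocks of size at least two. Take $\beta=1/(16k)$ and
$$V=\{\pm(1/2+3\delta i):i=0,\dots,\lfloor1/(6\delta)\rfloor\}.$$
Then $M\ge\Lambda/4$ and $|V|\ge1/(3\delta)$. Each clustering therefore has at most $|Y|/2$ clusters.

**Part A: one sensor.** Call $(\ell,v)$ *recovered* if $|v_t-4^{\ell_a}\mu_t|\le\delta$ for every $a$ and every non-reference $t\in D_a$. This forces $4^{\ell_a}|\mu_t|\in[3/8,9/8]$. The label determines $\mu_t$, so it determines every $\ell_a$, and then every $v_t$. Thus each cluster contains at most one recovered point, and at least half of $Y$ is not recovered. By (7),
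$$\sum_a\sum_{t\in D_a}\mathbb E_a(\xi_t-\mu_t)^2\ge\beta\,\mathbb E_Y\sum_a\sum_{t\in D_a}(v_t-4^{\ell_a}\mu_t)^2\ge\frac{\beta\delta^2}{2}.\tag{8}$$

For a non-reference $t\in D_a$, let $b^t$ be uniform on $\{o_a,t\}$. Then
$$\operatorname{gap}_f(b^t)=\mathbb E_a[\varphi(1+\xi_t)-\varphi(1+\mu_t)],$$
where $\varphi(y)=\frac12\big(y\log y-(1+y)\log(1+y)\big)$. Since $\varphi''\ge1/6$ on $[3/4,5/4]$ and $\mu_t$ is a conditional mean,
$$\operatorname{gap}_f(b^t)\ge\tfrac1{12}\mathbb E_a(\xi_t-\mu_t)^2.\tag{9}$$

**Part B: $k$ sensors.** By the chain rule,
$$\operatorname{gap}_f(b^t,\mathcal A)=\sum_{i=1}^kI(s;z_i\mid r_i,z_{<i},r_{>i}).$$
The $i$th term is the expected gap of sensor $i$ at the posterior $(q,1-q)$ given $(z_{<i},r_{>i})$. By (1), it is at least $\mathbb E[2\min(q,1-q)]\operatorname{gap}_{f_i}(b^t)$.

This expectation is one minus the total variation distance between the laws of $(z_{<i},r_{>i})$ under $t$ and $o_a$. Each coordinate has KL divergence at most $\mathbb E_a\xi_t^2\le\beta$. Pinsker's inequality therefore bounds the distance by $\sqrt{k\beta/2}<1/2$. With (8) and (9), we obtain
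$$\sum_t\operatorname{gap}_f(b^t,\mathcal A)\ge\frac{k\beta\delta^2}{48}=\frac{\delta^2}{768}.$$
Some term is at least $\delta^2/(768m)$. The uniform belief dominates $(2/m)b^t$, so (1) completes the proof. ∎

**Theorem 1.** *For all $m\ge2$, $k\ge1$ and $0<\epsilon\le(160m)^{-2}$,*
$$(60m)^{-m}N(\epsilon)\ \le\ d^*(m,k,\epsilon)\ \le\ (Cm)^{3m}N(\epsilon).$$
*The upper bound holds for all $\epsilon\le1$ and is attained by Algorithm 1. The lower bound holds even for a known uniform belief and a known set of $k$ identical sensors.*

*Proof.* Apply Algorithm 1 to every sensor. Fix $|\mathcal A|\le k$ and a pair of states. Telescoping and Lemma 3 give
$$B^f_{\mathcal A}-B_{\mathcal A}\le\sum_i(B_i^f-B_i)\prod_{l<i}B_l\le\alpha\sum_i\Big(h_i+\frac1k\Big)\prod_{l<i}(1-h_l)\le2\alpha,$$
where the indices range over $\mathcal A$. By Lemma 1 with singleton blocks, the gap is at most $2m\alpha$ for every belief. Choose $\delta^2=\epsilon/(2C_0m^4)$ and apply Lemma 2.

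For the lower bound, apply Lemma 4 with $\delta=20m\sqrt\epsilon$ and the $j$ that attains $N(\epsilon)$. The gap exceeds $\epsilon$ whenever $d\le\frac12(\Lambda/4)^j(60m\sqrt\epsilon)^{-(m-j)}$. This threshold is at least $(60m)^{-m}N(\epsilon)$. ∎

Thus, in the worst case, reusing one clustering across all beliefs and subsets costs only a factor that depends on $m$.

## 6 Conditional Entropy Bounds with Fewer Clusters

In this section, we allow only about $\Lambda^j$ clusters, so that a label can record $j$ scales. The main idea is to spend these scales on the groups containing $j$ randomly chosen states, and then to remove the randomness. For $|D|\ge2$, let $\rho(D)=\max_{s\ne t\in D}\rho_{st}$.

**Lemma 5.** *For every set $R$ of $j\ge1$ states, a sensor has a clustering $f_R$ with at most $C(m,\delta)\Lambda^j$ clusters such that*
$$B^{f_R}(s,t)-B(s,t)\le\alpha\rho(D)^2$$
*whenever $D$ meets $R$ and $s,t\in D$ are distinct.*

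*Proof.* Modify Algorithm 1 as follows. If a group $G$ avoids $R$ and has $u_o\le\delta^2\sigma_G$, *flatten* it by setting $c_s=\delta^2\sigma_G$ for all $s\in G$. Any other group that avoids $R$ has $c_o\in[\delta^2\sigma_G,9m\sigma_G]$, which leaves $C(m,\delta)$ possible values. At most $j$ groups meet $R$. Counting as in Lemma 2 gives the stated number of clusters.

Flattened groups satisfy (6), so the proof of Lemma 3 applies unless $s$ and $t$ share a flattened group. In that case, $E_{st}=(u_s-u_t)^2\le\delta^4\sigma_G^2$. Some state of $D\cap R$ lies outside $G$, so $\sigma_G\le\rho(D)$ by (4). The result follows from (5). ∎

The next lemma uses vertex rounding in the manner of Lenstra et al. [1990]. Call a function $\Psi$ on $\mathbb R_+^m$ *regular* if it is continuous, concave, homogeneous of degree one, and smooth on the relative interior of every face. Its *loss* under $f$ is
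$$\Delta_\Psi(f)=\sum_r\Psi(W(r|\cdot))-\sum_z\Psi(W(z|\cdot)).$$
Both $\operatorname{gap}_f(b)$ and $B^f(s,t)-B(s,t)$ are losses of regular functions.

**Lemma 6.** *Take $q$ regular functions and $K$ clusterings of one sensor, each with at most $d$ clusters. There is a clustering with at most $Kd+q$ clusters whose loss, for each function, is at most the average loss of the given clusterings.*

*Proof.* Consider the $a$th clustering and the cluster $r$ containing $z$. Let $\psi$ be the linear function tangent to $\Psi$ at $W(r|\cdot)$, on the smallest face containing that vector. Put $e_\Psi(z,a)=(\psi-\Psi)(W(z|\cdot))$. These numbers are nonnegative, and their sum over $z$ is the loss of the $a$th clustering.

Consider weights $\lambda_{z,a}\ge0$ such that $\sum_a\lambda_{z,a}=1$ for each $z$, and such that $\sum_{z,a}\lambda_{z,a}e_\Psi(z,a)$ is at most the average loss for each $\Psi$. Uniform weights are feasible. At a vertex of this polytope, the number of nonzero weights exceeds the number of observations by at most $q$. So at most $q$ observations have fractional weights.

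Give each of these its own cluster, at no loss. Label every other $z$ by its assigned index $a$ and its cluster in the $a$th clustering. Since $\Psi\le\psi$, each such cluster loses at most the sum of $e_\Psi(z,a)$ over its members. ∎

**Lemma 7.** *For $1\le j\le J$ and $\omega>0$, every sensor has a clustering with at most $C(m,\omega)\Lambda^j$ clusters such that*
$$h^f(s,t)\ge\frac1m\Big(\frac{\rho_{st}^2}{2}-\frac1k\Big)\qquad(s\ne t),\tag{10}$$
*and, for every $D$ with $|D|\ge2$ and every belief $b$ supported in $D$,*
$$\operatorname{gap}_f(b)\le e^{-j|D|/m}F_b+\omega\rho(D)^2.\tag{11}$$

*Proof.* Fix $\tau\in(0,1)$, and take $\delta$ small enough that $\alpha\le1/2$. A *grid belief* is one whose entries are multiples of $1/\lceil m/\tau\rceil$. Apply Lemma 6 to all $\binom mj$ clusterings $f_R$, using the losses of all affinities and the gaps at all grid beliefs. The result $f$ has at most $C(m,\delta,\tau)\Lambda^j$ clusters.

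A uniformly random $R$ contains $s$ with probability at least $1/m$. In that event, Lemma 5 with $D=\{s,t\}$ gives $h^{f_R}(s,t)\ge\rho_{st}^2/2-1/k$. Since $h^{f_R}\ge0$ always, (10) follows.

A random $R$ misses $D$ with probability at most $e^{-j|D|/m}$. When it meets $D$, Lemmas 1 and 5 bound the gap of any belief on $D$ by $m\alpha\rho(D)^2$. So every grid belief $b'$ on $D$ satisfies
$$\operatorname{gap}_f(b')\le e^{-j|D|/m}F_{b'}+m\alpha\rho(D)^2.$$

Now let $b$ be any belief on $D$. Rounding $(1-\tau)b$ upward and adding the remaining mass within $D$ gives a grid belief $b'=(1-\tau)b+\tau b''$, with $b''$ supported in $D$. If $\iota$ indicates the mixture component, then
$$F_{b'}=(1-\tau)F_b+\tau F_{b''}+I(\iota;z).$$
Lemma 1 with a single cluster gives $F_{b''}\le m\rho(D)^2$. Applied to the two-valued state $\iota$, together with convexity of $h$, it also gives $I(\iota;z)\le2\sqrt\tau\rho(D)^2$. By (1), inequality (11) holds with
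$$\frac{m\alpha+m\tau+2\sqrt\tau}{1-\tau}$$
in place of $\omega$. Choose $\delta$ and $\tau$ to make this at most $\omega$. ∎

**Theorem 2.** *Fix $m$, and let $k\to\infty$ with $d=d(k)$. If $d/\Lambda\to0$, then $\Gamma(m,k,d)\to\log m$. For $1\le j\le J$ and $x=m/j$,*
$$d/\Lambda^{j}\to\infty\quad\Longrightarrow\quad\limsup\Gamma(m,k,d)\le\log\frac{x}{\log x},$$
$$d/\Lambda^{j+1}\to0\quad\Longrightarrow\quad\liminf\Gamma(m,k,d)\ge\log\frac{x}{\log x}-5.$$

*Proof.* **Part A: upper bound.** Cluster every sensor by Lemma 7. Fix $b$, a set $|\mathcal A|\le k$ and a constant $K$. Join $s$ and $t$ if $\sum_{i\in\mathcal A}\rho_{i,st}^2\le K$, and take the connected components as blocks. By (10), every split pair has
$$B^f_{\mathcal A}(s,t)\le e^{-(K/2-1)/m}.$$

Singleton blocks have zero gap. In a larger block $D$, the triangle inequality gives $\sum_i\rho_{i,st}^2\le m^2K$ for each pair, so $\sum_i\rho_i(D)^2\le m^4K$. Under $b_D$, conditional independence and (11) give
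$$\begin{aligned}
\operatorname{gap}_f(b_D,\mathcal A)&=H(\mathbf z|\mathbf r)-\sum_iH(z_i|r_i,s)\ \le\ \sum_iI(s;z_i\mid r_i,z_{<i})\\
&\le e^{-|D|/x}\sum_iI(s;z_i\mid z_{<i})+\omega m^4K\\
&\le e^{-|D|/x}\log|D|+\omega m^4K.
\end{aligned}$$
Apply Lemma 1, choosing first $K$ large and then $\omega$ small. The clusters fit within the budget for all large $k$. Hence $\limsup\Gamma\le\sup_{g\ge1}e^{-g/x}\log g$.

This supremum is at most $\log g_0$, where $g_0=x/\log x$. The case $g\le g_0$ is immediate. For $g=\lambda g_0$ with $\lambda>1$, use $\log\lambda\le\lambda/e$ and $\log g_0\ge(1-1/e)\log x$ to obtain
$$\log g\le(1+\lambda/\log x)\log g_0\le e^{g/x}\log g_0.$$

**Part B: lower bound.** Suppose $d/\Lambda^{j+1}\to0$, where we now allow $j=0$. Take $k$ copies of the sensor (7), with $p$ blocks of size $g\ge2$, $V=\{\pm1\}$ and $\beta=K/k$. The parameters $p$, $g$ and $K$ are fixed. Let $b$ be uniform on the union of the blocks. By concavity, its gap is at least the average gap of the beliefs $b_{D_a}$.

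Distinct $s,t\in D_a$ satisfy $h(s,t)\ge\mathbb E_a(\xi_s-\xi_t)^2/10\ge\beta/10$. The second claim of Lemma 1 therefore gives
$$F_{b_{D_a}}(\mathcal A)\ge\log g-ge^{-K/10}.\tag{12}$$

Next consider one clustered sensor. Its information is at most the average $\chi^2$ divergence to the reference state. Using (7) and Jensen's inequality,
$$F^f_{b_{D_a}}\le\frac1g\sum_{t\in D_a}\mathbb E_a\mu_t^2=\frac1g\sum_{t\in D_a}\mathbb E_a[2\xi_t\mu_t-\mu_t^2]\le\beta\,\mathbb E_Y[2\nu_a-\nu_a^2],$$
where $\nu_a=4^{\ell_a}g^{-1}\sum_{t\in D_a}|\mu_t|$. The blank observation was dropped because its contribution is nonpositive.

Fix an integer $q\ge1$. Say that block $a$ is *served* at a point of $Y$ if $4^{-q}<\nu_a<4$. We always have $2\nu_a-\nu_a^2\le1$, and the bound improves to $2\cdot4^{-q}$ when the block is not served. Within a cluster, at most $q+1$ values of $\ell_a$ serve block $a$. So the fraction of $Y$ at which more than $j$ blocks are served is at most
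$$d\,2^p\big((q+1)/M\big)^{j+1}=o(1),$$
uniformly over clusterings. Information is subadditive over conditionally independent sensors, so
$$\frac1p\sum_aF^f_{b_{D_a}}(\mathcal A)\le K\big(j/p+2\cdot4^{-q}+o(1)\big).$$
Subtract this from (12), and let $k\to\infty$ and then $q\to\infty$:
$$\liminf\Gamma\ge\log g-ge^{-K/10}-Kj/p.\tag{13}$$

For $j=0$, take $p=1$ and $g=m$, and let $K\to\infty$. Since $\Gamma\le\log m$, the first claim follows.

For $j\ge1$, take $p=j\lceil10\log x\rceil\le12j\log x$ and $g=\lfloor m/p\rfloor$. If $g<2$, then $g_0<24$ and the claim is trivial. Otherwise $g_0/18\le g\le x$. With $K=10\log g$, the right side of (13) is at least $\log g_0-\log18-2>\log g_0-5$. ∎

## 7 Termination of PAC Greedy Maximization

We can now say when the termination assumption of Satsangi et al. [2016] can be met.

**Theorem 3.** *Let $0<\epsilon_1\le(160m)^{-2}$.*

*(a) Every sensor system has a clustering $f$ with at most $(Cm)^{3m}N(\epsilon_1)$ clusters per sensor such that, for every belief, PAC greedy maximization terminates whenever repeated tightening drives $U$ to $F_b$ and $L$ to $F_b^f$.*

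*(b) If $d\le(60m)^{-m}N(\epsilon_1)$, there is a system of $k+1$ sensors with the following property under the uniform belief. The algorithm fails to terminate on every run in which each upper bound is at least $F_b$ and each lower bound is at most $F_b^f$ for some $f$ with at most $d$ clusters per sensor. The clustering may change from call to call.*

*Proof.* For (a), apply Theorem 1 with $\epsilon=\epsilon_1/2$. If a round never ends, its set of survivors is eventually constant and has at least two members. Each is tightened infinitely often, so eventually each has $U<L+\epsilon_1$. A non-leader is then removed, which is a contradiction.

For (b), take $k+1$ copies of the sensor used for the lower bound in Theorem 1. If the last round is reached, its two candidates have the same value $F$. Both upper bounds are at least $F$, and both lower bounds are below $F-\epsilon_1$. Neither candidate can be removed. ∎

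In (b), all choices of sensors are equally good. The obstacle is that the clustered bounds cannot certify this.

## 8 Related Work

Clustering one sensor under a known belief is studied as *channel degrading*. For fixed $m$, the worst-case loss is $\Theta(d^{-2/(m-1)})$, with the lower bound due to Tal [2017] and the upper bound to Kartowsky and Tal [2017]. The latter's analysis also uses square-root coordinates, as our Step 3 does. Applying their bound to each sensor gives $O((k/\epsilon)^{(m-1)/2})$ clusters for one belief. Theorem 1 recovers their power law at $k=1$, covers all beliefs at once, and replaces the polynomial dependence on $k$ with the optimal polylogarithmic one.

The closest work concerns relative loss. Bhatt et al. [2021] show that, for a binary state, $\Theta(\log(1/I))$ levels are needed to retain a constant fraction of a small mutual information $I$. For $m$ states, they retain a fraction close to one with $O((\log(1/I))^{m-1})$ levels, while their lower bound has only a single logarithm. They conjecture that the exponent $m-1$ is tight. That conjecture concerns one sensor and one belief, and we do not address it.

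Pensia et al. [2023] prove a *reverse data processing inequality* for the Hellinger distance between two distributions, which Kazemi et al. [2025] extend to further divergences. Intersecting such quantizers over all pairs of states gives the exponent $\binom m2$. Lemmas 2 and 3 nearly preserve all pairwise distances with the exponent $\lfloor m/2\rfloor$, and the lower bound in Theorem 1 shows that this exponent cannot be reduced.

Finally, in *decentralized detection*, Tsitsiklis [1988] shows that dividing identical sensors among at most $\binom m2$ rules is asymptotically optimal. Section 6 uses a similar form of time sharing. Because the selected subset is not known in advance, we carry it out within each sensor.

## 9 Conclusions & Future Work

This paper determined how many clusters make the clustered bound on conditional entropy accurate for all beliefs and all sets of $k$ sensors. The bound is tight jointly in $k$ and $\epsilon$, is attained by a spanning-tree method, and also governs the termination of PAC greedy maximization. For smaller budgets, we determined the limiting loss up to an additive constant.

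Theorem 1 leaves a factor $m^{O(m)}$ between its bounds, and Theorem 2 is asymptotic in $k$. Both concern worst-case sensors, for which accurate clustering is impractical when the state space is large. In future work, it would be useful to find conditions on the observation model under which $m$ can be replaced by the dimension of the space being monitored.
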